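# A Characterization of Polynomially Conditioned Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow represents a distribution on $\mathbb R^d$ as the image of a Gaussian under an invertible map, and its numerical stability is governed by the Lipschitz constants of the map and its inverse. This paper determines which distributions can be approximated when both constants are polynomially bounded. We prove that every density that is supported in a cube of side $N$ and bounded by $N^d$ is within KL divergence $\epsilon$ of a flow whose two Lipschitz constants are at most $(Nd/\epsilon)^C$, for an absolute constant $C$. No smoothness, positivity, convexity or padding is required. Conversely, every polynomially conditioned flow is close in total variation to a density of this form. We extend the result to affine coupling flows, and show that optimal and triangular transport maps can be exponentially worse conditioned than necessary, even for Gaussian targets.

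## 1 Introduction

Normalizing flows [1, 2] are generative models that transform Gaussian noise by an invertible map. Sampling evaluates the map, while likelihood training evaluates its inverse and its Jacobian determinant. Both directions therefore need to be stable, and flows with extreme singular values are known to fail numerically [3]. Standard universality theorems [4, 5] do not provide this stability. Lee et al. [6] accordingly asked which distributions can be approximated by *well-conditioned* affine coupling flows. The question is just as meaningful for unrestricted invertible maps.

The known positive results rely on regularity of the target. Lee et al. [6] treat smooth, strongly log-concave densities padded with Gaussian coordinates, with a bound polynomial in the condition number of the potential. Lipschitz transport maps exist for strongly log-concave targets [7] and for log-Lipschitz perturbations of the Gaussian [8, 9]. Iske and Schönlieb [10] construct bi-Lipschitz approximations from diffusion models, with constants that depend on the regularity of the score. The known negative results are of a different nature: a well-conditioned flow cannot put much mass on a set of small volume [11], and cannot separate distant modes [12].

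However, these two groups of results are far apart in high dimensions. The volume bound allows a polynomially conditioned flow to reach densities as large as $\mathrm{poly}(d)^d$. Such densities may be exponentially thin in some directions and may have structure at arbitrarily many scales. Exact representation is impossible, since even a density bounded above and below need not be the Jacobian of a bi-Lipschitz map [13, 14], and the classical multiscale construction gives only Hölder maps [15]. In this work, we show that volume and diameter are the only obstructions to approximation with conditioning polynomial in the dimension and the inverse accuracy. Our construction proceeds in generations, each of which acts as a pure dilation wherever the later ones operate. As a result, the distortions of different generations are never multiplied together.

## 2 Normalizing Flows and Conditioning

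We first fix notation. Throughout, $d\ge2$, $\gamma$ is the standard Gaussian measure on $\mathbb R^d$ (or its density), and $U$ is the uniform measure on $Q=[0,1]^d$. We write $T_\#\mu$ for the pushforward of $\mu$, and $\mathrm{TV}(p,q)=\int(p-q)_+$. All constants in $O(\cdot)$ are absolute. The *conditioning* of a homeomorphism $T$ of $\mathbb R^d$ is
$$\mathrm{cond}(T)=\max\{\mathrm{Lip}(T),\ \mathrm{Lip}(T^{-1})\},$$
with respect to the Euclidean norm.

Following [16], a *block* is a map $\mathrm{id}+g$ with $\mathrm{Lip}(g)\le1/2$, and a (residual) *flow of depth $L$* is a composition of at most $L$ blocks. Its conditioning is at most $2^L$. A flow is *smooth* if every $g$ is $C^\infty$. It is *supported in $D$* if every $g$ vanishes outside $D$, in which case it maps $D$ onto itself.

A *box* is a closed axis-parallel rectangle $B$ whose longest side $\ell(B)$ is at most twice its shortest side. Cubes are also axis-parallel. We write $|B|$ for the volume and $tB$ for the dilate of $B$ about its center. A *homothety* is a map $x\mapsto a+tx$ with $t>0$. Conjugating a flow by a homothety preserves its depth and conditioning. Smooth flows supported in finitely many boxes with disjoint interiors can be run *in parallel*, by adding their displacements $g$ block by block. The resulting depth and conditioning are the maxima of the individual ones.

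For a map $F$, put $F_t=(1-t)\,\mathrm{id}+tF$. The identity
$$F_s\circ F_t^{-1}=\mathrm{id}+(s-t)(F-\mathrm{id})\circ F_t^{-1}$$
gives two ways of factoring $F$ into blocks (see [17] for related factorizations).

**(F1)** If each $F_t$, $t\in[0,1]$, is a homeomorphism with $\mathrm{cond}(F_t)\le\Lambda$, then steps of length $1/(4\Lambda^2)$ are blocks. Hence $F$ and $F^{-1}$ are flows of depth $O(\Lambda^2)$. They are smooth if $F$ is, and supported in $D$ if $F=\mathrm{id}$ outside $D$. In particular, inverting a flow multiplies its depth by $O(1)$.

**(F2)** If $F=\nabla u$ with $\Lambda^{-1}I\preceq\nabla^2u\preceq\Lambda I$, then $F$ is a flow of depth $O(\log 2\Lambda)$, smooth if $u$ is. Indeed, the Jacobian of $(F-\mathrm{id})\circ F_t^{-1}$ is symmetric with eigenvalues $(\lambda-1)/(1-t+t\lambda)$, where $\lambda\in[1/\Lambda,\Lambda]$. So steps of length $\frac12\max\{1/\Lambda,\min(t,1-t)\}$ are blocks.

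We also need to pass from $U$ to $\gamma$. Let $\Phi$ be the standard normal distribution function, so that $1\le(\Phi^{-1})'(s)\le2/\min(s,1-s)$. For $0<a<1/2$, take a smooth cutoff $\chi$ that equals $1$ on $[a,1-a]$ and $0$ outside $[a/2,1-a/2]$. Define $g_a$ by $g_a(1/2)=0$ and $g_a'=\chi\,(\Phi^{-1})'+1-\chi$, and let $G_a$ apply $g_a$ to each coordinate. Since $1\le g_a'\le4/a$, the map $G_a$ is a smooth flow of depth $O(\log(1/a))$ by (F2). For any $\mu$ with density at most $A$ on $Q$,
$$\mathrm{TV}\big((G_a)_\#\mu,\ (\Phi^{-1})_\#\mu\big)\le2daA,\qquad \sup_{[-1,2]^d}|G_a|^2=O(d\log(1/a)),\tag{1}$$
where $\Phi^{-1}$ acts coordinatewise.

## 3 Approximation by Well-Conditioned Flows

We state the approximation theorem and its converse in Section 3.1, and carry them over to affine couplings in Section 3.2. Section 3.3 gives the multiscale construction behind these results. Section 3.4 compares it with optimal and triangular transport. The remaining proofs are in the Appendix.

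### 3.1 Polynomial Conditioning

For $N\ge1$, let $\mathcal C_N$ be the set of distributions that are supported in a cube of side $N$ and have density at most $N^d$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $\nu\in\mathcal C_N$ and $\epsilon\in(0,1/2]$, there is a smooth flow $T$ of depth at most $(Nd/\epsilon)^C$ with*
$$\mathrm{KL}(\nu\,\|\,T_\#\gamma)\le\epsilon,\qquad \mathrm{cond}(T)\le(Nd/\epsilon)^C.$$

To state the converse, define for an arbitrary distribution $\nu$
$$\Lambda_\epsilon(\nu)=\inf\{\mathrm{cond}(T):\mathrm{TV}(\nu,T_\#\gamma)\le\epsilon\},$$
$$N_\epsilon(\nu)=\inf\{N:\mathrm{TV}(\nu,\nu')\le\epsilon\text{ for some }\nu'\in\mathcal C_N\},$$
where $T$ ranges over all homeomorphisms of $\mathbb R^d$.

**Theorem 3.2.** *For every distribution $\nu$ on $\mathbb R^d$ and every $\epsilon\in(0,1/2]$,*
$$N_{2\epsilon}(\nu)\le2\sqrt{d/\epsilon}\;\Lambda_\epsilon(\nu),\qquad \Lambda_{2\epsilon}(\nu)\le\big(N_\epsilon(\nu)\,d/\epsilon\big)^{2C}.$$

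*Proof.* The second bound follows from Theorem 3.1 at accuracy $\epsilon^2$ and Pinsker's inequality. For the first, let $\gamma'$ be $\gamma$ conditioned on the centered ball of radius $\sqrt{d/\epsilon}$, which has mass at least $1-\epsilon$. If $\mathrm{cond}(T)=\Lambda$, then $T_\#\gamma'$ is supported in a cube of side $2\Lambda\sqrt{d/\epsilon}$. Its density is at most $2(2\pi)^{-d/2}\Lambda^d\le\Lambda^d$, which is the volume bound of [11]. Finally, $\mathrm{TV}(T_\#\gamma',T_\#\gamma)\le\epsilon$. ∎

**Remark.** *Suppose $\nu$ has density $p$, with $\mathbb E_\nu|y|^2\le R^2$ and $\int p^2\le\sigma^{-d}$. Markov's inequality, applied to $|y|^2$ and to $p(y)$, gives $N_\epsilon(\nu)=O((1+R+1/\sigma)/\sqrt\epsilon)$. So a second moment and a bound on the Rényi entropy per coordinate suffice for polynomial conditioning. This covers any data distribution with polynomial second moment, once it is dequantized with uniform or Gaussian noise of inverse polynomial scale.*

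Unlike the bound of [6] for smooth log-concave targets, ours depends on $d$ and $\epsilon$. The arguments of [11, 12] show that each of $N$, $d$ and $1/\epsilon$ must enter polynomially on $\mathcal C_N$.

**Proposition 3.3.** *For every $N\ge2$ there is $\nu\in\mathcal C_N$ such that any homeomorphism $T$ with $\mathrm{KL}(\nu\,\|\,T_\#\gamma)\le\epsilon\le1/8$ has $\mathrm{Lip}(T)\ge N\sqrt d/(7\epsilon)$ and $\mathrm{Lip}(T^{-1})\ge N$.*

### 3.2 Affine Coupling Flows

An affine coupling layer is a map $(x',x'')\mapsto(x',\,e^{s(x')}\odot x''+t(x'))$ with smooth $s$ and $t$. A coupling network is a finite composition of such layers. As in [6], the split of the coordinates may vary between layers, and conditioning is measured on a compact set that can be taken arbitrarily large.

**Theorem 3.4.** *For every $\nu\in\mathcal C_N$, $\epsilon\in(0,1/2]$ and $R>0$, there is a coupling network $F$ on $\mathbb R^d$ with $\mathrm{TV}(\nu,F_\#\gamma)\le\epsilon$ such that all singular values of $\nabla F(x)$, for $|x|\le R$, lie in $[1/\Lambda,\Lambda]$, where $\Lambda=2(Nd/\epsilon)^{2C}$.*

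**Remark.** *The first bound in Theorem 3.2 uses the conditioning only on the ball of radius $\sqrt{d/\epsilon}$. The same characterization therefore holds for coupling networks. This answers the question of [6] when well-conditioned is taken to mean polynomially conditioned. We do not bound the number of coupling layers.*

### 3.3 A Multiscale Construction

Fix $\delta\in(0,1/100)$ and $\Gamma\ge d/\delta$. Put $\kappa=\delta/d$, and write $P^+=(1+\kappa)P$ for a cube $P$. We call a flow *short* if its depth is $O(\log\Gamma)$, and *tame* if it is smooth and its depth and conditioning are $\Gamma^{O(1)}$.

The first ingredient flattens densities of moderate height, however many scales they involve.

**Lemma 3.5.** *If $\mu$ has density at most $A$ on $Q$, where $A\ge2$, then there is a flow $F$ of depth $O(\log(Ad/\delta))$ with $\mathrm{TV}(F_\#\mu,U)\le\delta$.*

Applied directly to $\mathcal C_N$, this lemma gives conditioning exponential in $d$. We instead apply it to a coarsened density of height $O(1/\delta)$, and use the resulting flow only to decide where small cubes should be sent. The cubes themselves are moved by homotheties.

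**Lemma 3.6.** *Let $\nu$ have density $p\le\Gamma^d$ on $Q$. There are a tame flow $H$ supported in $Q^+$ and finitely many cubes $P_i$, with the $P_i^+$ contained in $Q^+$ and having disjoint interiors, such that the following hold. Write $\bar p_i=\nu(P_i)/|P_i|$ and $c=(1+\kappa)^{-2d}\ge1-2\delta$.*

1. *$\sum_i\nu(P_i)\ge1-O(\delta)$.*
2. *$H$ is a homothety on each $P_i^+$, with $H(P_i)\subset Q$ and $|H(P_i)|=c\,\nu(P_i)$.*
3. *$\sum_{i:\,\bar p_i<2}\int_{P_i}|p-\bar p_i|\le\delta$.*

The cubes with $\bar p_i<2$ need no further work. On the others, the height of the conditional density has been at least halved, so we can recurse. Let $K=\Gamma^{O(1)}$ bound the depth and conditioning in Lemma 3.6.

**Lemma 3.7.** *Let $\nu$ have density $p\le\min(2^k,\Gamma^d)$ on $Q$, for an integer $k\ge0$. There is a smooth flow $S$ of depth at most $kK$, supported in $Q^+$, such that*
$$\mathrm{Lip}(S)\le K\|p\|_\infty^{1/d},\qquad\mathrm{Lip}(S^{-1})\le K,\qquad\mathrm{TV}(S_\#\nu,U)\le C_1k\delta,$$
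*where $C_1$ is an absolute constant.*

*Proof.* We use induction on $k$. If $k=0$, then $\nu=U$ and we take $S=\mathrm{id}$. Otherwise apply Lemma 3.6, and call $P_i$ *heavy* if $\bar p_i\ge2$. The conditional law of $\nu$ on a heavy cube, rescaled to $Q$, has density at most $\|p\|_\infty/\bar p_i\le\min(2^{k-1},\Gamma^d)$. Let $S_i$ be its flow, conjugated back so that it is supported in $P_i^+$. Define $S$ by running the $S_i$ in parallel and then applying $H$.

Outside the enlarged heavy cubes $P_i^+$, we have $\nabla S=\nabla H$. Inside one of them, $S_i$ preserves $P_i^+$ and $H$ is a homothety there, so
$$\nabla S=(c\,\bar p_i)^{1/d}\,\nabla S_i,\qquad1\le c\,\bar p_i\le\bar p_i.\tag{2}$$
By induction, $\|\nabla S_i\|\le K(\|p\|_\infty/\bar p_i)^{1/d}$ and $\|(\nabla S_i)^{-1}\|\le K$. Both Lipschitz bounds follow from (2), with the same $K$.

Let $q=(1_Q\circ S)\det\nabla S$ be the density of $S^{-1}_\#U$, so that $\mathrm{TV}(S_\#\nu,U)=\int(p-q)_+$. On a heavy cube, $H(P_i)\subset Q$ and (2) give $q\ge c\,\nu(P_i)q_i$, where $q_i$ is the density of the image under $S_i^{-1}$ of the uniform law on $P_i$. Hence
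$$\int_{P_i}(p-q)_+\le\nu(P_i)\big(2\delta+C_1(k-1)\delta\big).$$
On the other cubes $q=c\,\bar p_i$, and their total contribution is at most $3\delta$ by item 3. The complement of the cubes contributes $O(\delta)$ by item 1. The induction closes if $C_1$ is large enough. ∎

*Proof of Theorem 3.1.* Let $V$ be the homothety that maps the supporting cube of $\nu$ onto $Q$. Then $V_\#\nu$ has density at most $N^{2d}$. Take
$$\delta=c_0(\epsilon/Nd)^4,\qquad\Gamma=\delta^{-2},\qquad k=\lceil2d\log_2N\rceil,$$
where $c_0$ is a small absolute constant. Let $S$ be given by Lemma 3.7 for $V_\#\nu$, and put $F=G_{\kappa}\circ S\circ V$ and $T=F^{-1}$. Then $T$ is tame, which gives the bounds on depth and conditioning. By (1),
$$\mathrm{TV}(\nu,T_\#\gamma)\le C_1k\delta+2\delta=O(d\,\delta\log\Gamma).$$

Let $p$ be the density of $\nu$, and $q=(\gamma\circ F)\det\nabla F$ that of $T_\#\gamma$. On the support of $\nu$, the map $S\circ V$ takes values in $Q^+$. By (1) and the conditioning bound, $\log(p/q)\le O(d\log\Gamma)$ there. Since $x\log x\le(x-1)(1+\log x)$ for $x\ge1$,
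$$\mathrm{KL}(\nu\,\|\,T_\#\gamma)\le\int_{p>q}p\log\frac pq\le O(d\log\Gamma)\,\mathrm{TV}(p,q)=O(d^2\sqrt\delta).$$
This is at most $\epsilon$ when $c_0$ is small enough. ∎

**Remark.** *Several tools in the Appendix are borrowed. Lemma 3.5 combines the convex envelope argument of Alvarez, Lasry and Lions [18] with displacement interpolation [19]. It also splits a log-density ratio into a Stein term and a log-determinant remainder, as in [20] for the Gaussian and [21] for general targets. Lemma 3.6 uses a Calderón–Zygmund stopping rule on a randomly shifted grid [22] and the cube packing theorem of [23].*

### 3.4 Comparison with Optimal and Triangular Transport

Transport maps are usually taken to be gradients of convex functions (Brenier) or increasing triangular maps (Knothe–Rosenblatt). Neither class can achieve Theorem 3.1, even when errors of constant size are allowed.

**Proposition 3.8.** *Let $\nu=\mathcal N(0,\mathrm{diag}(4^{-d},1,\dots,1))$. Then $\Lambda_\epsilon(\nu)\le(d/\epsilon)^{O(1)}$ for $\epsilon\le1/2$. In contrast, let $T$ be a $C^1$ diffeomorphism with $\mathrm{TV}(\nu,T_\#\gamma)\le1/2$ that is either the gradient of a convex function, or increasing and triangular in some ordering of the coordinates. Then $\mathrm{cond}(T)\ge2^{d-2}$.*

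*Proof.* The first claim follows from Theorem 3.2 and the remark after it, with $R^2=d$ and $\sigma=1$.

For the second, let $\Lambda=\mathrm{cond}(T)$. Then $\partial_1T_1\ge1/\Lambda$, because this quantity is a diagonal entry of a positive definite Jacobian in the first case and an eigenvalue of the Jacobian in the second. Conditioning on $x_2,\dots,x_d$ gives
$$\gamma(|T_1|\le2^{1-d})\le2^{2-d}\Lambda/\sqrt{2\pi}.$$
Since $\nu(|y_1|\le2^{1-d})>0.95$, the left side exceeds $0.45$, and the claim follows. ∎

For this target, the bound of [6] is also exponential in $d$. The maps in Proposition 3.8 perform the whole compression along a single direction. The flow of Theorem 3.1 instead cuts the thin set into small cubes and repacks them, so that the change of volume is shared equally among all $d$ directions.

## 4 Conclusion and Open Questions

We showed that the best conditioning of a flow approximating a given distribution is polynomially equivalent to a quantity that involves only the size of the support and the $d$-th root of the height of the density. The result concerns representation: it does not bound the size of the networks inside the blocks, and does not say that training finds such a flow.

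Several questions remain. We have not optimized the exponent $C$, and it would be interesting to know whether the dependence on $N$ can be made nearly linear. Another question is whether depth polylogarithmic in $Nd/\epsilon$ suffices on $\mathcal C_N$. It would also be useful to identify structured families of targets for which the rearrangements used here can be computed by small networks.

## References

[1] L. Dinh, J. Sohl-Dickstein, and S. Bengio. Density estimation using Real NVP. *ICLR*, 2017.

[2] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen. Invertible residual networks. *ICML*, 2019.

[3] J. Behrmann, P. Vicol, K.-C. Wang, R. Grosse, and J.-H. Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. *AISTATS*, 2021.

[4] T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.

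[5] F. Koehler, V. Mehta, and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

[6] H. Lee, C. Pabbaraju, A. Sevekari, and A. Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951, 2021.

[7] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[8] M. Fathi, D. Mikulincer, and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE*, 2024.

[9] M. Gwóźdź. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052, 2026.

[10] M. Iske and C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.

[11] A. Verine, B. Negrevergne, Y. Chevaleyre, and F. Rossi. On the expressivity of bi-Lipschitz normalizing flows. *ACML*, 2022.

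[12] A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

[13] D. Burago and B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.*, 1998.

[14] C. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.*, 1998.

[15] T. Rivière and D. Ye. Resolutions of the prescribed volume form equation. *NoDEA*, 1996.

[16] Z. Kong and K. Chaudhuri. Universal approximation of residual flows in maximum mean discrepancy. arXiv:2103.05793, 2021.

[17] P. Bartlett, S. Evans, and P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.

[18] O. Alvarez, J.-M. Lasry, and P.-L. Lions. Convex viscosity solutions and state constraints. *J. Math. Pures Appl.*, 1997.

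[19] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

[20] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 2002.

[21] Q. Liu. Stein variational gradient descent as gradient flow. *NIPS*, 2017.

[22] F. Nazarov, S. Treil, and A. Volberg. The $Tb$-theorem on non-homogeneous spaces. *Acta Math.*, 2003.

[23] A. Meir and L. Moser. On packing of squares and cubes. *J. Combin. Theory*, 1968.

[24] E. Andersén and L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.*, 1992.

[25] D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 2019.

## Appendix A: Approximation by Well-Conditioned Flows

### A.1 Proof of Proposition 3.3

Let $\nu$ be uniform on $X\cup Y$, where $X=[0,1/N]^d$ and $Y=[N-1/N,N]^d$. These cubes are at distance $w\ge N\sqrt d/2$. Put $q=T_\#\gamma$. Pinsker's inequality gives $q(X),q(Y)\ge1/4$. Also $\epsilon\ge-\log q(X\cup Y)$, so $q(X\cup Y)\ge1-\epsilon$.

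The density of $q$ is at most $(\mathrm{Lip}(T^{-1})/\sqrt{2\pi})^d$, and $|X\cup Y|=2N^{-d}$. This forces $\mathrm{Lip}(T^{-1})\ge N$.

Let $r=w/\mathrm{Lip}(T)$. The open $r$-neighborhood of $T^{-1}(X)$ misses $T^{-1}(Y)$, so its Gaussian measure is at most $\min\{3/4,\,q(X)+\epsilon\}$. By Gaussian isoperimetry, this measure is at least $\Phi(\Phi^{-1}(q(X))+r)$. Since $\Phi'\ge0.3$ between the quartiles, we get $0.3\,r\le\epsilon$. ∎

### A.2 Proof of Theorem 3.4

We show that every smooth flow is a limit of coupling networks in $C^1$ on compact sets. The argument is a real version of the shear and overshear decomposition of Andersén and Lempert [24]. Such limits are closed under composition, so it suffices to treat one smooth block.

Elementary matrices and positive diagonal matrices are coupling networks, and they generate all matrices of positive determinant. Call a vector field *elementary* if, in some rotated coordinates, it equals $f(x_1)e_2$ or $f(x_1)x_2e_2$ with $f$ smooth. Its time-$t$ map is a coupling layer conjugated by a rotation, and hence is a coupling network.

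Finite sums of elementary fields approximate any smooth field in $C^1$ on compact sets. Indeed, by trigonometric approximation it suffices to treat $f(x_1)w$ in rotated coordinates, for a constant vector $w$. The component of $w$ orthogonal to $e_1$ gives an elementary field. For the other component, put $\psi=f(x_1)x_2$ and write
$$f(x_1)e_1=f'(x_1)x_2e_2+(\partial_2\psi\,e_1-\partial_1\psi\,e_2).$$
The first term is elementary. If $\psi$ is replaced by a trigonometric polynomial in $(x_1,x_2)$ that is close to it in $C^2$ on a large ball, the second term becomes a sum of elementary fields.

A smooth block $\mathrm{id}+g$ is the time-one map of the smooth, globally Lipschitz field $v_t=g\circ(\mathrm{id}+tg)^{-1}$. Approximate $v_t$ in $C^1$ on a large ball, uniformly in $t$, by sums of elementary fields that are piecewise constant in time. By Grönwall's inequality, the time-one maps and their Jacobians converge on any fixed ball. On each time interval, the Lie–Trotter product of the elementary flows converges to the flow of their sum. The Jacobians converge too, by the same product formula applied to the tangent system $(\dot x,\dot M)=(v(x),\nabla v(x)M)$. This proves the claim.

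Now take $T$ from Theorem 3.1 at accuracy $\epsilon^2$, so that $\mathrm{TV}(\nu,T_\#\gamma)\le\epsilon/\sqrt2$. Let coupling networks $F_n$ converge to $T$ in $C^1$ on compact sets. The singular value bounds then hold on $|x|\le R$ for large $n$. Each $F_n$ is a diffeomorphism, and the inverse function theorem gives $F_n^{-1}(y)\to T^{-1}(y)$ for every $y$. So the densities of $(F_n)_\#\gamma$ converge pointwise to that of $T_\#\gamma$, and Scheffé's lemma completes the proof. ∎

### A.3 Proof of Lemma 3.5

Write $(\Phi^{-1})_\#\mu=\rho\gamma$, so that $\rho\le A$. Fix $\eta\in(0,1/2)$. Replace $\rho$ by $(1-\eta)\rho+\eta$, and apply the Ornstein–Uhlenbeck semigroup for a short time. At a cost of $2\eta$ in total variation, we may thus assume that $\rho$ is smooth and $\eta\le\rho\le A$.

Between any two smooth positive probability densities on $\mathbb R^d$, there is a transport map that is a $C^1$ diffeomorphism and the gradient of a convex function [25]. Let $\nabla v$ be this map from $\rho\gamma$ to $\gamma$. For convex $u$, define
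$$R_u(y)=\log\det\nabla^2u(y)-\tfrac12|\nabla u(y)|^2+\tfrac12|y|^2.$$
If $\nabla u$ is bi-Lipschitz, it pushes $e^{R_u}\gamma$ to $\gamma$. Similarly, $R_v=\log\rho$.

**Growth of $v$.** In this paragraph only, the constants $c',C'$ may depend on $d$ and $\eta$. The unit ball around $z$ has $\rho\gamma$-mass at least $c'e^{-(|z|+1)^2/2}$, whereas $\gamma(|x|>t)\le C'e^{-t^2/3}$. So this ball contains a point $z'$ with $|\nabla v(z')|\le\frac32|z|+C'$. If $\nabla v(y)\ne0$, take $z=y+3\nabla v(y)/|\nabla v(y)|$. Monotonicity of $\nabla v$ gives
$$2|\nabla v(y)|\le\langle\nabla v(y),z'-y\rangle\le\langle\nabla v(z'),z'-y\rangle\le4|\nabla v(z')|.$$
Hence $|\nabla v(y)|\le3|y|+C'$.

**The envelope.** Let $\Lambda=4A/\eta^2$ and $w=\frac\Lambda2|y|^2-v$. This function grows quadratically. Therefore its convex envelope $\hat w$ admits, at each $y$, a finite convex combination
$$y=\sum_i\alpha_iy_i,\qquad\hat w(y)=\sum_i\alpha_iw(y_i),\qquad\alpha_i>0.$$
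For all $z$, we have
$$\hat w(y+z)\le\sum_i\alpha_iw(y_i+z),\tag{A.1}$$
with equality at $z=0$. Since $\nabla^2w\preceq\Lambda I$, the second differences of $\hat w$ lie between $0$ and $\Lambda|z|^2$. Thus $u=\frac\Lambda2|y|^2-\hat w$ is $C^{1,1}$, with $0\preceq\nabla^2u\preceq\Lambda I$.

The tangent plane of $\hat w$ at $y$ lies below $w$ and touches it at every $y_i$. Writing $\xi=\nabla\hat w(y)$, we get $\nabla u(y)=\Lambda y-\xi$ and $\nabla v(y_i)=\Lambda y_i-\xi$. Wherever $u$ is twice differentiable, (A.1) also gives $\nabla^2u(y)\succeq\sum_i\alpha_i\nabla^2v(y_i)$. The function $\log\det$ is monotone and concave, and $z\mapsto|z|^2-|\Lambda z-\xi|^2$ is concave. Consequently,
$$R_u(y)\ge\sum_i\alpha_i\log\rho(y_i)\ge\log\eta\qquad\text{for a.e. }y.\tag{A.2}$$

Let $E$ be the set where $\Lambda$ is an eigenvalue of $\nabla^2u$. If some $y_i$ differs from $y$, then $\hat w$ is affine on a segment with $y$ in its interior, and so $y\in E$. Therefore (A.2) gives $R_u\ge\log\rho$ almost everywhere outside $E$.

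**The exceptional set.** Put $\phi=\nabla u-\mathrm{id}$, and let $\lambda_j$ be the eigenvalues of $\nabla^2u$. Then
$$R_u=(\nabla\cdot\phi-y\cdot\phi)-\tfrac12|\phi|^2-\sum_j(\lambda_j-1-\log\lambda_j).$$
Since $\phi$ is Lipschitz, the first term has mean zero under $\gamma$ by Stein's identity. Every term of the last sum is nonnegative. Integrating and using (A.2), we obtain
$$(\Lambda-1-\log\Lambda)\,\gamma(E)\le\log(1/\eta).$$
As $\Lambda-1-\log\Lambda\ge\Lambda/2$, it follows that $\int_E\rho\,d\gamma\le A\gamma(E)\le\eta$.

**Conclusion.** Let $\tilde u=(1-\eta)u+\frac\eta2|y|^2$, so that $\eta I\preceq\nabla^2\tilde u\preceq\Lambda I$. The expression $R_u$ is concave in $u$ and vanishes for $u=\frac12|y|^2$. Hence $e^{R_{\tilde u}}\ge\rho^{1-\eta}\ge A^{-\eta}\rho$ almost everywhere outside $E$, and
$$\mathrm{TV}\big((\nabla\tilde u)_\#(\rho\gamma),\gamma\big)\le\eta+\eta\log A.$$
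Take $F=G_a^{-1}\circ\nabla\tilde u\circ G_a$. By (1),
$$\mathrm{TV}(F_\#\mu,U)\le\eta(3+\log A)+2da(A+1).$$
This is at most $\delta$ for $\eta=\delta/(6A)$ and $a=\delta/(8dA)$. By (F1) and (F2), the depth of $F$ is $O(\log(Ad/\delta))$. ∎

### A.4 Proof of Lemma 3.6

We use Lemmas A.1–A.3, which are proved below. We also use the theorem of Meir and Moser [23]: cubes with largest side $x<b$ and total volume at most $x^d+(b-x)^d$ can be packed, by translations, into a cube of side $b$.

Choose $\omega>0$ such that $\sum_P\int_P\big|p-\nu(P)/|P|\big|\le\delta$ for every family of cubes $P\subset Q^+$ with disjoint interiors and sides at most $\omega$. Such an $\omega$ exists because $p$ can be approximated in $L^1$ by a uniformly continuous function.

Take $\theta=\Gamma^{-4}$, the cube $Q'$ and its partition from Lemma A.1. Let $\bar\nu$ be obtained by averaging $\nu$ over each box of the partition. The homothety from $Q'$ to $Q$ is a block, and it sends $\bar\nu$ to a density bounded by $4/\delta$. Lemma 3.5 therefore gives a short flow $F$ with
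$$\mathrm{TV}(F_\#\bar\nu,U)\le\delta,\qquad\Lambda:=\mathrm{cond}(F)=\Gamma^{O(1)}.$$

For each box $B$ of the partition, write $\ell=\ell(B)$, $B_0=(1-\theta)B$ and $B_1=(1-\theta/2)B$. Every point within sup-norm distance $\theta\ell/8$ of $B_0$ lies in $B_1$. Choose two lengths $b$ and $m$, depending on $B$, such that
$$\frac1b\in\mathbb N,\qquad\frac{\theta\ell}{16\Lambda\sqrt d}\le b\le\frac{\theta\ell}{8\Lambda\sqrt d},\qquad m=\frac{\kappa b}\Gamma.$$

**Choosing the cubes.** Take a uniformly shifted grid of mesh $m$. The cells that meet $B_0$ lie in $B_1$. Write each of these cells as $(1+\kappa)^2P$. A given point of $B_0$ lies in one of the cubes $P$ with probability $c$, so we can fix a shift for which they have total mass at least $c\,\nu(B_0)$.

Discard the cubes with average density below $\delta$, which loses mass at most $\delta|B|$. If $B$ is stopped, also discard those with average density below $2$, which loses at most $2|B|\le2\delta\nu(B)$. By Lemma A.1, the cubes that remain in all the boxes have total mass $1-O(\delta)$. Any of them with average density below $2$ has side at most $\omega$, which gives item 3.

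**Allocating space.** Divide $Q$ into cubes of side $b$, and call those that meet $F(B_0)$ the *bins* of $B$. The preimage of a bin under $F$ lies within distance $\Lambda\sqrt d\,b$ of $B_0$, and hence in $B_1$. In particular, bins of different boxes are disjoint. The total volume $V_B$ of the bins of $B$ is at least $U(F(B_0))$, so
$$\sum_B(\nu(B)-V_B)_+\le\sum_B\bar\nu(B\setminus B_0)+\mathrm{TV}(F_\#\bar\nu,U)\le d\theta+\delta\le2\delta.\tag{A.3}$$

To each remaining cube $P\subset B$, associate a cube $P'$ of volume $\nu(P)$. The average density on $P$ lies in $[\delta,\Gamma^d]$, so
$$\delta m/2\le\ell(P')\le\Gamma m=\kappa b.\tag{A.4}$$
Fill the bins of $B$ one after another with the cubes $P'$, moving to the next bin when the next cube would bring the total volume above $(1-\kappa)^db^d$. By the Meir–Moser theorem, the cubes assigned to a bin can be placed in it with disjoint interiors.

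If some cube is left over, then every bin of $B$ holds volume at least $((1-\kappa)^d-\kappa^d)b^d\ge(1-2\delta)b^d$. The leftover mass in $B$ is thus at most $(\nu(B)-(1-2\delta)V_B)_+$. By (A.3) and $\sum_BV_B\le1$, these quantities sum to at most $4\delta$. Discard the leftover cubes. The cubes $P$ that remain are the $P_i$, and item 1 holds.

**Moving the cubes.** For each $i$, let $P_i''$ be the cube of side $\ell(P_i')/(\Lambda\sqrt d)$ whose center is mapped by $F$ to the center of $P_i'$. Then $F(P_i'')\subset P_i'$. So the $P_i''$ have disjoint interiors, and $P_i''\subset B_1$ whenever $P_i\subset B$. Put
$$Y_i=(1+\kappa)^{-1}P_i'',\qquad Y_i'=(1+\kappa)^{-1}P_i'.$$

Within one box $B$, the centers of the $P_i$ are $\ell\,\Gamma^{-O(1)}$-separated. By (A.4), so are the centers of the $P_i''$. Lemma A.2 therefore matches the two families of centers by a short flow. Apply Lemma A.3 with $D=B_1$ and a sufficiently large $J=\Gamma^{O(1)}$, in particular $J\ge\max(4/\kappa,2/\theta)$. This gives a tame flow supported in $B$ that maps each $P_i^+\subset B$ onto $Y_i$ by a homothety. Run these flows in parallel over all boxes.

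Next, the short flow $F$ maps the centers of all the $Y_i$ to the centers of the $Y_i'$, and $\ell(Y_i')/\ell(Y_i)=\Lambda\sqrt d$. Lemma A.3 with $D=(1+\kappa/4)Q$ gives a tame flow supported in $Q^+$ that maps each $Y_i$ onto $Y_i'$ by a homothety.

Let $H$ be the composition of these two tame flows. It is a homothety on $P_i^+$. It maps $P_i$ onto $(1+\kappa)^{-2}P_i'\subset Q$, which has volume $c\,\nu(P_i)$. This proves item 2. ∎

**Lemma A.1.** *Let $\nu$ have a density on $Q$, let $\omega>0$, and put $\theta=\Gamma^{-4}$. There are a cube $Q'$ with $Q\subset Q'\subset(1+\kappa/4)Q$ and a finite partition of $Q'$ into boxes with the following properties.*

1. *Each box $B$ has $\nu(B)\le2|B|/\delta$. Either $\nu(B)>|B|/\delta$, in which case we call $B$ stopped, or $\ell(B)\le\omega$.*
2. *$\sum_B\nu\big(B\setminus(1-\theta)B\big)=O(\delta)$.*

*Proof.* Let $h=\kappa/8$, and let $Q_\tau=[0,1+h]^d-\tau$ for $\tau\in[0,h]^d$. Bisect $Q_\tau$ repeatedly, cycling through the coordinates, down to a fixed level $n$ at which all sides are at most $\omega$. The *stopping partition at threshold $A>1$* consists of the maximal boxes of this tree with average density above $A$, together with the level-$n$ boxes not contained in them. The root has average at most $1$, and a bisection at most doubles the average. So every box of the partition has average at most $2A$.

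We use the partition of $Q_\tau$ at threshold $1/\delta$, which satisfies item 1 for every $\tau$. We prove item 2 on average over a uniform $\tau$, by comparing with a fixed *reference partition*, that of $Q_0$ at threshold $1/\delta^2$.

For $y\in Q$, let $B_\tau$ and $B_*$ be the boxes containing $y$ in these two partitions, with longest sides $\ell_\tau$ and $\ell_*$. Call $y$ *bad* if $y\notin(1-\theta)B_\tau$. A bad point is within $\theta\ell_\tau/2$ of a face of $B_\tau$. There are three cases.

*Case 1: $\ell_*\le\theta\ell_\tau$.* Then $B_*\subset(1+8\theta)B_\tau\setminus(1-8\theta)B_\tau$. These shells have total volume $O(d\theta)$, and the reference boxes have average density at most $2/\delta^2$. The bad points in this case have mass $O(d\theta/\delta^2)=O(\delta)$.

*Case 2: $\ell_*/(4d)\le\ell_\tau<\ell_*/\theta$.* For fixed $y$, this range contains $O(\log(d/\theta))$ possible values $\ell=(1+h)2^{-j}$, and these values do not depend on $\tau$. For each of them, being bad requires a coordinate of $y+\tau$ to lie within $\theta\ell$ of $(\ell/2)\mathbb Z$. This has probability $O(d\theta/h)$. The expected mass in this case is $O((d\theta/h)\log(d/\theta))=O(\delta)$.

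*Case 3: $\ell_\tau<\ell_*/(4d)$.* Then $B_*$ has level less than $n$, so $|B_*|\le\delta^2\nu(B_*)$. Consider the cube of the tree of $Q_\tau$ that contains $y$ and has side in $[\ell_*/(4d),\ell_*/(2d))$. It is a strict ancestor of $B_\tau$, so its average density is at most $1/\delta$. All cubes of this side that meet $B_*$ lie in $(1+2/d)B_*$, whose volume is at most $e^2|B_*|$. The points of $B_*$ in this case therefore have mass at most $e^2|B_*|/\delta\le e^2\delta\,\nu(B_*)$. Summing over $B_*$ gives $O(\delta)$.

Hence some $\tau$ satisfies item 2, and we take $Q'=Q_\tau$. ∎

The next two lemmas use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**Lemma A.2.** *Let $J\ge d$. Suppose $a_1,\dots,a_n$ and $b_1,\dots,b_n$ lie in a ball of radius $\ell$, and each family has pairwise distances at least $\ell/J$. Then a flow of depth $O(\log J)$ maps every $a_i$ to $b_i$.*

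*Proof.* We may assume $\ell=1$. Comparing volumes gives $n\le(3J)^d$. Split the coordinates as $x=(x',x'')$, with both parts of dimension at least $d/3$, and put $r=(3J)^{-3}/(4J)$.

In either part, fewer than $n$ balls of radius $r$ cannot cover a ball of radius $1/(4J)$, again by volume. We can therefore move the $a_i$ one at a time, each by at most $1/(4J)$, so that their projections $a_i'$ become $r$-separated. The displacement is $\frac12$-Lipschitz on the family, so it is realized by one block. In the same way, one block makes the $b_i''$ $r$-separated. By (F1), it suffices to connect the two perturbed families.

Apply the shear $(x',x'')\mapsto(x',x''+g(x'))$ with $g(a_i')=b_i''-a_i''$. Then apply the shear $(x',x'')\mapsto(x'+\tilde g(x''),x'')$ with $\tilde g(b_i'')=b_i'-a_i'$. Together they map $a_i$ to $b_i$, and both $g$ and $\tilde g$ can be taken $(6/r)$-Lipschitz. Each shear becomes a single block when conjugated by the linear map that scales the moved variables by $r/12$. By (F2), this linear map and its inverse have depth $O(\log J)$. ∎

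**Lemma A.3.** *Let $J\ge d$ and $t=1+1/J$, and let $D$ be a box. Let $X_i,Y_i$ be finitely many cubes with $\ell(X_i)/\ell(Y_i)\in[1/J,J]$. Suppose the $tX_i$ lie in $D$ and have disjoint interiors, and likewise the $tY_i$. Suppose also that a flow of depth $L$ maps the center of each $X_i$ to the center of $Y_i$. Then there is a smooth flow supported in $tD$, with depth and conditioning $(2^LJ)^{O(1)}$, that maps each $X_i$ onto $Y_i$ by a homothety.*

*Proof.* **Local contractions.** For a box $B$ and $s\in(0,1]$, we construct a smooth flow $Z_{B,s}$, supported in $tB$, that acts on $B$ as the contraction of ratio $s$ about the center. It and its inverse will have depth and conditioning $(J/s)^{O(1)}$.

At the cost of a factor $2$ in the Lipschitz constants, use coordinates in which $B=[-1,1]^d$. Choose an even integer $j$ with $d^{1/j}\le1+1/(3J)$. Choose a smooth nondecreasing $\chi$ that equals $s$ on $[0,1+1/(3J)]$ and $1$ on $[t,\infty)$, with $\chi'\le3J$. Put $Z_{B,s}(x)=\chi(\|x\|_j)\,x$.

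This map is a bijection on every ray. Its Jacobian is $\chi I+\chi'\,x\,\zeta^\top$, where $\zeta=\nabla\|x\|_j$ satisfies $|\zeta|\le1$ and $\zeta\cdot x\ge0$. The Jacobian has norm $O(J\sqrt d)$, and by the Sherman–Morrison formula its inverse has norm $O(J\sqrt d/s^2)$. The interpolations between $\mathrm{id}$ and $Z_{B,s}$ have the same form, so (F1) gives the claimed bounds.

**Translating small cubes.** Write $\ell_i=\ell(X_i)$ and $\ell=\ell(D)$. Let $x_i^k$ be the image of the center of $X_i$ after $k$ blocks of the given flow. For $0<k<L$, translate the whole $k$-th configuration so that $x_1^k=x_1^0$. Then all $x_i^k$ lie within $2^{L+1}\sqrt d\,\ell$ of the center of $D$. With $\Delta_i^k=x_i^{k+1}-x_i^k$, we have for $i\ne i'$
$$|\Delta_i^k-\Delta_{i'}^k|\le\tfrac12|x_i^k-x_{i'}^k|,\qquad|x_i^k-x_{i'}^k|\ge2^{-L-1}(\ell_i+\ell_{i'}).$$

Let $O_i^k$ be the ball of radius $2^{-L-3}\ell_i$ about $x_i^k$. The distance between two such balls is at least $\frac34|x_i^k-x_{i'}^k|$. Put $s_0=2^{-L-8}/\sqrt d$ and $D^*=s_0^{-1}D$. The distance from $O_i^k$ to the complement of $\frac12D^*$ is at least $7\cdot2^{L+2}\sqrt d\,\ell\ge7|\Delta_i^k|$.

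Consequently, the function that equals $\Delta_i^k$ on each $O_i^k$ and vanishes outside $\frac12D^*$ is $\frac23$-Lipschitz on its domain. Extend it to $\mathbb R^d$ and mollify at a sufficiently small scale. This gives a smooth $\frac23$-Lipschitz function $g_k$ that vanishes outside $D^*$ and equals $\Delta_i^k$ on the ball of half the radius of $O_i^k$.

By (F1), $W=(\mathrm{id}+g_{L-1})\circ\dots\circ(\mathrm{id}+g_0)$ is a smooth flow of depth $O(L)$ supported in $D^*$. Put $s_1=2^{-L-3}/(J\sqrt d)$. Then $W$ translates $s_1X_i$ onto $r_iY_i$, where $r_i=s_1\ell_i/\ell(Y_i)\in[s_1/J,1]$.

**Assembly.** Let $V$ be the homothety of ratio $s_0$ about the center of $D$. Then $V\circ W\circ V^{-1}$ is supported in $D$. Since $Z_{D,s_0}=V$ on $D$, and both $s_1X_i$ and $r_iY_i$ lie in $D$, the flow
$$Z_{D,s_0}^{-1}\circ(V\circ W\circ V^{-1})\circ Z_{D,s_0}$$
agrees with $W$ on each $s_1X_i$. It is supported in $tD$. Precede it by the $Z_{X_i,s_1}$ run in parallel, and follow it by the $Z_{Y_i,r_i}^{-1}$ run in parallel. The result maps each $X_i$ onto $Y_i$ by a homothety. It is a composition of five smooth flows, each of depth and conditioning $(2^LJ)^{O(1)}$. ∎
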